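# A Rigidity Theorem for Strongly Monotone Lipschitz Operators and Quasi-Variational Inequalities in the Critical Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quasi-variational inequality (QVI) with a $\mu$-strongly monotone, $L$-Lipschitz operator is uniquely solvable if the projection onto the constraint set is $l$-Lipschitz in the decision variable with $l<\mu/L$. A linear example shows that this can fail for $l=\mu/L$. We settle this critical case for $0<\mu<L$ and operators defined on a whole Hilbert space. The main tool is a rigidity theorem: if the monotonicity and Lipschitz inequalities are both equalities at one pair of distinct points, then the operator has an affine scaled rotation as an orthogonal direct summand. In finite dimensions, all QVIs with $l\le\mu/L$ are uniquely solvable if and only if there is no such summand. In infinite dimensions, the exact criterion is a uniform version of this condition. Under the criterion, the projection method with step size $\mu/L^2$ converges at the rate $O(n^{-p})$, where $p=\frac12\big(\sqrt{2L/(L-\mu)}-1\big)$, and so does its continuous version. If the operator is also $C^8$ near the solution, the rate is linear for $L/\mu<2$, $O(n^{-1/2})$ for $2\le L/\mu<9$, and $O(n^{-1/4})$ for $L/\mu\ge9$. In infinite dimensions, no deterministic method improves these polynomial exponents in the worst case, even for moving sets and a known operator.

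**Keywords:** quasi-variational inequalities; moving set; rigidity; dynamical system; projection method; quasiconformal mapping

**MSC:** 47H05; 47J20; 49J40; 65K15; 30C62

## 1. Introduction

Variational inequalities (VIs) describe equilibria over a fixed convex set. In generalized Nash games, contact mechanics and impulse control, the admissible set reacts to the state, which leads to a quasi-variational inequality (QVI). Given an operator $F$ on a real Hilbert space $E$ and a mapping $C:E\to2^E$ with non-empty closed convex values, one seeks $x^*\in C(x^*)$ such that

$$\langle F(x^*),z-x^*\rangle\ge0,\quad\forall z\in C(x^*).\tag{1}$$

The best understood instance is the moving set case

$$C(x)=c(x)+C_0.\tag{2}$$

The standard theory assumes that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and that

$$\|\mathcal P_{C(x)}(z)-\mathcal P_{C(y)}(z)\|\le l\|x-y\|,\quad\forall x,y,z\in E,\tag{3}$$

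where $\mathcal P$ denotes the projection. Noor and Oettli [1] proved unique solvability for $l<1-\sqrt{1-\mu^2/L^2}$. Nesterov and Scrimali [2] extended it to $l<\mu/L$. Many continuous and iterative methods rest on conditions of this kind; see, for instance, [3–5].

The starting point of this paper is the work of Mijajlović, Zajmović and Jaćimović [6]. They study a forward–backward–forward dynamical system and an algorithm with one projection per iteration, and observe that the available convergence results all require $l<\mu/L$. The strict inequality cannot simply be dropped. Wachsmuth [7, Theorem 3.6] showed that unique solvability fails for a moving set with $l=\mu/L$ and the operator

$$F(x)=\begin{pmatrix}\mu&-\nu\\ \nu&\mu\end{pmatrix}x,\qquad\nu=\sqrt{L^2-\mu^2}.\tag{4}$$

He also showed that, for moving sets, gradient operators admit the larger range $l<2\sqrt{\mu L}/(\mu+L)$.

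We ask which operators really need the strict inequality, and what remains of the convergence theory in the *critical case* $l=\mu/L$. One might expect very little to remain. The underlying fixed-point map is then only nonexpansive. Even when such a map strictly decreases distances, it may have no fixed point, and its iterates may converge arbitrarily slowly. One might also expect that (4) can be placed in a small ball of the plane and modified outside it. Both expectations turn out to be wrong. For $0<\mu<L$ and $F$ defined on all of $E$, we prove the following.

1. If both defining inequalities of $F$ are equalities at one pair of distinct points, then $F$ contains (4), up to a constant, as a global orthogonal direct summand (Theorem 1).
2. In finite dimensions, such a summand is the only obstruction to existence and uniqueness for $l\le\mu/L$. It can be excluded by inspecting the Jacobian at a single point. We also give exact criteria in infinite dimensions (Theorem 3).
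3. For operators satisfying the existence criterion, one projection per iteration gives a polynomial rate whose exponent depends only on $L/\mu$. For smooth operators there are three regimes, separated by $L/\mu=2$ and $L/\mu=9$ (Theorems 4 and 5).
4. These polynomial exponents are optimal among deterministic methods when the dimension is unrestricted (Theorem 6).

Several ideas come from elsewhere. Ryu, Taylor, Bergeling and Giselsson [8, Proposition 3] observed that a globally defined monotone Lipschitz operator obeys restrictions that are invisible in the two-point inequalities on a finite set. We extract such restrictions by using Minty's parametrization [9] to attach a planar map to each pair of points. This map is $\delta$-monotone in the sense studied by Kovalev [10], who proved that nonconstant maps of this kind are quasisymmetric. Its distortion exponent and the extremal radial stretching are classical in quasiconformal theory [11]. The form of Theorem 1 recalls the Cheeger–Gromoll splitting theorem [12]. The passage from a growth estimate to a rate is standard for weakly contractive maps [13], and the lower bound uses a resisting oracle as in [14,15]. To our knowledge, the reduction to the plane and Theorems 1–6 are new.

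### Outline of the Paper

Section 2 fixes the notation and proves a projection estimate. Section 3 contains the rigidity theorem and its quantitative form. Section 4 characterizes existence and uniqueness. Section 5 analyzes a dynamical system and its discretization, and Section 6 shows that the rates are optimal. Section 7 lists the remaining questions.

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real Hilbert space. For $x,y\in E$, put

$$d_1(x,y)=\langle F(x)-F(y),x-y\rangle-\mu\|x-y\|^2,$$

$$d_2(x,y)=L^2\|x-y\|^2-\|F(x)-F(y)\|^2.$$

**Assumption 1.** *The operator $F:E\to E$ is $\mu$-strongly monotone and $L$-Lipschitz, that is, $d_1\ge0$ and $d_2\ge0$, with $0<\mu<L$.*

**Assumption 2.** *The mapping $C$ has non-empty closed convex values and satisfies (3) with $l\le\mu/L$.*

The excluded case $\mu=L$ contains only the operators $\mu x+b$. A moving set (2) with an $l$-Lipschitz function $c$ satisfies (3), because $\mathcal P_{C(x)}(z)=z-(I-\mathcal P_{C_0})(z-c(x))$ and $I-\mathcal P_{C_0}$ is nonexpansive.

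Besides $\nu=\sqrt{L^2-\mu^2}$, we use the constants

$$\kappa=\frac L\mu,\qquad\theta=\arccos\frac\mu L,\qquad\beta=\frac\theta2,\qquad\lambda=\mu+i\nu=Le^{i\theta},\qquad K=\frac{1+\sin\beta}{1-\sin\beta}.$$

Since $\sin^2\beta=(L-\mu)/(2L)$, we have $1<K<3+2\sqrt2$ and

$$\frac1{K-1}=\frac12\left(\sqrt{\frac{2L}{L-\mu}}-1\right)>\frac{\sqrt2-1}2.$$

Let $K_0$ be the largest odd integer not exceeding $K$. The values $K=3$ and $K=5$ correspond to $\kappa=2$ and $\kappa=9$. Hence $K_0=1$ for $\kappa<2$, $K_0=3$ for $2\le\kappa<9$, and $K_0=5$ for $\kappa\ge9$.

**Definition 1.** *The defect of $F$ is $D=2Ld_1+d_2$. The operator $F$ is nondegenerate if $\inf_{\|x\|=1}D(x,0)>0$.*

We use two standard facts. A strongly monotone Lipschitz operator on $E$ is a bijection with a Lipschitz inverse. A nonexpansive map of a closed ball of $E$ into itself has a fixed point [16].

For every $\alpha>0$, the solutions of (1) are the fixed points of

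$$T(x)=\mathcal P_{C(x)}(x-\alpha F(x)).$$

**Lemma 1.** *Let Assumption 1 and (3) hold, and let $0<\alpha\le2/L$. Then*

$$\|T(x)-T(y)\|^2\le(1+l^2-2\alpha\mu+\alpha^2L^2)\|x-y\|^2-\frac{\alpha^2}2D(x,y).\tag{5}$$

**Proof.** Let $z,z'\in E$, and put

$$a=\mathcal P_{C(x)}(z),\quad b=\mathcal P_{C(y)}(z'),\quad u=z-a,\quad v=z'-b,\quad\delta=l\|x-y\|.$$

For $t>0$, we have $a=\mathcal P_{C(x)}(a+tu)$ and $b=\mathcal P_{C(y)}(b+tv)$. By (3), the point $a_t=\mathcal P_{C(y)}(a+tu)$ satisfies $\|a_t-a\|\le\delta$. Monotonicity of $\mathcal P_{C(y)}$ gives

$$\langle a_t-b,\ a-b+t(u-v)\rangle\ge0.$$

Dividing by $t$ and letting $t\to\infty$, we get $\langle a-b,u-v\rangle\ge-\delta\|u-v\|$. Therefore,

$$\|z-z'\|^2\ge\|a-b\|^2-2\delta\|u-v\|+\|u-v\|^2\ge\|a-b\|^2-\delta^2.$$

For $z=x-\alpha F(x)$ and $z'=y-\alpha F(y)$, we have

$$\|z-z'\|^2=(1-2\alpha\mu+\alpha^2L^2)\|x-y\|^2-2\alpha d_1(x,y)-\alpha^2d_2(x,y).$$

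Since $2\alpha\ge\alpha^2L$, inequality (5) follows. $\square$

Call a step size $\alpha>0$ *admissible* if $l^2\le2\alpha\mu-\alpha^2L^2$. Under Assumption 2, $\alpha=\mu/L^2$ is admissible. For every admissible step size,

$$\|T(x)-T(y)\|^2\le\|x-y\|^2-\frac{\alpha^2}2D(x,y).\tag{6}$$

**Remark 1.** The proofs in [6] use the inequality $\|F(x)-F(y)\|^2+\mu L\|x-y\|^2\le(L+\mu)\langle F(x)-F(y),x-y\rangle$. It holds for gradients but fails for (4), so it is not available here.

## 3. A Rigidity Theorem and the Growth of the Defect

In view of (6), we need to know how small the defect can be. Assumption 1 is in force throughout this section.

We begin with a planar estimate. It is a case of the quasiconformal distortion theorem (see [10,11]), and we include a direct proof. Let

$$S_\beta=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\beta\}.$$

**Lemma 2.** *Let $g:\mathbb C\to\mathbb C$ be Lipschitz with $g(0)=0$, and suppose that $(g(\zeta)-g(\zeta'))/(\zeta-\zeta')\in S_\beta$ for all $\zeta\ne\zeta'$. Then, for a constant $M_0$ depending only on $\kappa$,*

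$$|g(\zeta)|\le M_0\max\{|\zeta|^K,|\zeta|^{1/K}\}\,|g(1)|,\quad\forall\zeta\in\mathbb C.$$

**Proof.** Let $\zeta$ lie in the closed disc with diameter $[a,b]$. The vectors $\zeta-a$ and $\zeta-b$, if non-zero, form an angle of at least $\pi/2$. Thus $U=g(\zeta)-g(a)$ and $V=g(\zeta)-g(b)$, if non-zero, form an angle of at least $\pi/2-\theta$. In all cases,

$$|U-V|^2\ge|U|^2+|V|^2-2\sin\theta\,|U||V|\ge\cos^2\theta\,|U|^2.$$

Hence $|g(\zeta)-g(a)|\le\kappa|g(b)-g(a)|$.

Consider a disc of radius $r$ and its chords at distance $r/\sqrt2$ from the center. The discs having these chords as diameters cover the concentric disc of radius $\sqrt2r$. Enlarging a disc by the factor $\sqrt2$ therefore multiplies the oscillation of $g$ by at most $1+2\kappa$.

On the disc with diameter $[0,\zeta']$, the oscillation is at most $2\kappa|g(\zeta')|$. Four enlargements give

$$|g(\zeta)|\le H|g(\zeta')|\quad\text{for }|\zeta|\le|\zeta'|,\qquad H=2\kappa(1+2\kappa)^4.\tag{7}$$

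Repeated enlargement also shows that $g\equiv0$ if $g$ vanishes at a point other than $0$. We may thus assume that it does not.

Now average over rotations:

$$\frac1{2\pi}\int_0^{2\pi}e^{-i\varphi}g(e^{i\varphi}\zeta)\,d\varphi=\zeta\,m(|\zeta|).$$

The function $m$ is locally Lipschitz on $(0,\infty)$. Since $g(\zeta)/\zeta\in S_\beta$,

$$0<\cos\beta\,\min_{|\zeta|=r}|g(\zeta)|\le r|m(r)|\le\max_{|\zeta|=r}|g(\zeta)|.\tag{8}$$

The sector $S_\beta$ is closed and convex, so the difference quotients of $\zeta m(|\zeta|)$ also lie in it. Let $m$ be differentiable at $r$. Differentiating at $\zeta=r$ in the direction $e^{i\varphi}$, we obtain

$$m(r)+\tfrac12rm'(r)(1+e^{-2i\varphi})\in S_\beta,\quad\forall\varphi.$$

The radius of a circle contained in $S_\beta$ is at most $\sin\beta$ times the modulus of its center. Hence $\xi=rm'(r)/(2m(r))$ satisfies $|\xi|\le\sin\beta\,|1+\xi|$. This condition describes the disc with diameter

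$$\left[-\frac{\sin\beta}{1+\sin\beta},\ \frac{\sin\beta}{1-\sin\beta}\right].$$

Consequently, for almost every $r$,

$$\frac{d\log(r|m(r)|)}{d\log r}=1+2\operatorname{Re}\xi\in[1/K,K].$$

Integration gives $r|m(r)|\le\max\{r^K,r^{1/K}\}|m(1)|$. By (7) and (8), the assertion holds with $M_0=H^2/\cos\beta$. $\square$

To apply the lemma, we combine the two inequalities of Assumption 1 into one complex condition. Let $E_{\mathbb C}=E+iE$, and let $w\cdot w'$ be the complex *bilinear* extension of the scalar product. Define the real-linear isomorphism $\Lambda:E\times E\to E_{\mathbb C}$ by

$$\Lambda(v,u)=i(Le^{-i\beta}v-e^{i\beta}u)=\sin\beta\,(Lv+u)+i\cos\beta\,(Lv-u).$$

It satisfies

$$\Lambda(v,u)\cdot\Lambda(v',u')=L\big(\langle u,v'\rangle+\langle u',v\rangle\big)-e^{i\theta}\langle u,u'\rangle-L^2e^{-i\theta}\langle v,v'\rangle.\tag{9}$$

Put $W(x)=\Lambda(x,F(x))$. Let $\Sigma=e^{i\beta}S_\beta$ be the cone generated by $1$ and $e^{i\theta}$. By (9),

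$$\sigma(x,y):=(W(x)-W(y))\cdot(W(x)-W(y))=2Ld_1(x,y)+e^{i\theta}d_2(x,y)\in\Sigma.\tag{10}$$

In particular,

$$\operatorname{Re}\sigma\ge0,\qquad|\sigma|\le D,\qquad\operatorname{Re}(e^{-i\beta}\sigma)=D\cos\beta.$$

Finally, $\operatorname{Re}W=\sin\beta\,G$, where $G=F+LI$ is a bijection of $E$ with

$$L\|x-y\|\le\|G(x)-G(y)\|\le2L\|x-y\|.\tag{11}$$

**Lemma 3.** *There is a constant $M$, depending only on $\kappa$, with the following property. Let $x,y\in E$ and $w=W(x)-W(y)$, and define $x_t$ by $G(x_t)=G(y)+t(G(x)-G(y))$. Then*

$$D(x_t,y)\le M\max\{t^{1+K},t^{1+1/K}\}D(x,y),\quad\forall t\ge0,\tag{12}$$

*and, for all $z\in E$ and $t\ge1$,*

$$2\,|w\cdot(W(z)-W(y))|\le\frac{4L^2}t\|z-y\|^2+Mt^KD(x,y).\tag{13}$$

**Proof.** Since $\operatorname{Re}W$ is a bijection, every $\zeta\in\mathbb C$ determines unique $x_\zeta,\eta(\zeta)\in E$ such that

$$W(x_\zeta)=W(y)+\zeta w+i\eta(\zeta).$$

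For real $\zeta$, this agrees with the definition of $x_t$. The function $\eta$ is Lipschitz, and $\eta(0)=\eta(1)=0$. Define

$$f(\zeta)=\zeta\,w\cdot w+2i\,w\cdot\eta(\zeta).$$

Then $f(0)=0$ and $f(1)=\sigma(x,y)$. Expanding the square in (10), we find

$$(\zeta-\zeta')(f(\zeta)-f(\zeta'))=\sigma(x_\zeta,x_{\zeta'})+\|\eta(\zeta)-\eta(\zeta')\|^2\in\Sigma.\tag{14}$$

Thus $g=e^{i\beta}\bar f$ satisfies the hypotheses of Lemma 2, and

$$|f(\zeta)|\le M_0\max\{|\zeta|^K,|\zeta|^{1/K}\}D(x,y).\tag{15}$$

In (14), take $\zeta=t$ and $\zeta'=0$, multiply by $e^{-i\beta}$, and take real parts. This gives $D(x_t,y)\cos\beta\le t|f(t)|$. Hence (12) holds with $M=M_0/\cos\beta$.

Next, write $Z=W(z)-W(y)=Z_1+iZ_2$ with $Z_1,Z_2\in E$. The inequality $\operatorname{Re}\sigma(z,x_\zeta)\ge0$ reads

$$2\operatorname{Re}(\zeta\,w\cdot Z)\le\|Z_1\|^2-\|Z_2\|^2+2\langle Z_2,\eta(\zeta)\rangle+\operatorname{Re}\sigma(x_\zeta,y).$$

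The two middle terms add up to at most $\|\eta(\zeta)\|^2$. By (14), the right-hand side is therefore at most $\|Z_1\|^2+\operatorname{Re}(\zeta f(\zeta))$. Choose $\zeta$ with $|\zeta|=t$ and $\zeta\,w\cdot Z\ge0$. Then (11) and (15) give (13). $\square$

**Theorem 1.** *Let Assumption 1 hold. There is a closed subspace $E_0\subset E$ such that*

$$D(x,y)=0\iff x-y\in E_0.$$

*Moreover, there are a bounded linear operator $J:E_0\to E_0$ with $J^*=-J$ and $J^2=-I$, and an operator $F_1:E_0^\perp\to E_0^\perp$, such that*

$$F(v+z)=F(0)+(\mu I+\nu J)v+F_1(z),\quad\forall v\in E_0,\ z\in E_0^\perp.\tag{16}$$

**Proof.** Let $\Gamma=W(E)$ and

$$\mathcal N=\{w\in E_{\mathbb C}:\Gamma+\zeta w\subset\Gamma\text{ for all }\zeta\in\mathbb C\}.$$

Since $\Gamma$ is closed, $\mathcal N$ is a closed complex subspace. If $w\in\mathcal N$, then (10) gives $\zeta^2\,w\cdot w\in\Sigma$ for all $\zeta$, so $w\cdot w=0$.

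Conversely, suppose that $D(x,y)=0$, and put $w=W(x)-W(y)$. Then $w\cdot w=0$. Letting $t\to\infty$ in (13) shows that $w\cdot(Z'-Z)=0$ for all $Z,Z'\in\Gamma$.

Given $Z\in\Gamma$ and $\zeta\in\mathbb C$, there is a point $Z'\in\Gamma$ of the form $Z'=Z+\zeta w+i\eta$ with $\eta\in E$. The preceding identities give $w\cdot\eta=0$, and therefore

$$-\|\eta\|^2=(Z'-Z)\cdot(Z'-Z)\in\Sigma.$$

This forces $\eta=0$, so $w\in\mathcal N$. We have shown that $D(x,y)=0$ exactly when $W(x)-W(y)\in\mathcal N$.

Every $(v,u)\in\Lambda^{-1}(\mathcal N)$ satisfies $F(x+v)=F(x)+u$ for all $x$. Thus $\Lambda^{-1}(\mathcal N)$ is the graph of a bounded linear operator $A:E_0\to E$ on a closed subspace $E_0$. This proves the first assertion.

A direct calculation gives

$$\lambda\Lambda(v,u)=\Lambda(u,2\mu u-L^2v).$$

As $\mathcal N$ is a complex subspace, we obtain $A(E_0)\subset E_0$ and $A^2=2\mu A-L^2I$. Also $\langle Av,v\rangle=\mu\|v\|^2$ on $E_0$, because $d_1(v,0)=0$. Hence $J=(A-\mu I)/\nu$ is skew-adjoint and $J^2=-I$.

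Finally, for $z\in E_0^\perp$ and all $v\in E_0$,

$$0\le d_1(z+v,0)=d_1(z,0)+\langle F(z)-F(0),v\rangle.$$

This is possible only if $F_1(z):=F(z)-F(0)$ lies in $E_0^\perp$, which proves (16). $\square$

If $E_0\ne\{0\}$, we say that $F$ has a *rotation factor*.

**Remark 2.** A nondegenerate operator has no rotation factor. In finite dimensions the converse holds by compactness of the unit sphere. There, (16) also gives a simple test: $F$ is nondegenerate if there is even one point at which its Jacobian exists and does not have the eigenvalue $\mu+i\nu$.

The next theorem is the quantitative form of Theorem 1. Parts (a) and (b) need no smoothness.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Put $\omega(y,r)=\inf_{\|x-y\|=r}D(x,y)$. For all $x,y\in E$ and $r>0$,*

$$D(x,y)\ge\frac{\omega(y,r)}{2^{1+K}M}\min\{s^{1+K},s^{1+1/K}\},\qquad s=\frac{\|x-y\|}r.$$

*(b) If $F$ is nondegenerate, then for every bounded set $B$ there is $\gamma>0$ such that*

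$$D(x,y)\ge\gamma\|x-y\|^{1+K},\quad\forall x,y\in B.$$

*(c) If $F$ is nondegenerate and of class $C^8$ near $\bar x$, then for every bounded set $B$ there are $\gamma>0$ and a neighborhood $U$ of $\bar x$ such that*

$$D(x,y)\ge\gamma\|x-y\|^{1+K_0},\quad\forall x\in B,\ y\in U.$$

**Proof.** (a) Let $x\ne y$. By (11), $\|x_t-y\|\ge t\|x-y\|/2$. By continuity, $\|x_t-y\|=r$ for some $t\le2/s$. For this $t$ we have $\omega(y,r)\le D(x_t,y)$, and (12) gives the claim.

(b) By (a), $D(x,0)$ is at least a positive multiple of $\|x\|^{1+1/K}$ for $\|x\|\ge1$. Since $F$ is Lipschitz,

$$|D(x,y)-D(x,0)|=O(1+\|x\|)$$

uniformly in $y\in B$. Hence there is $R>\operatorname{diam}B$ such that $\omega(y,R)\ge1$ for all $y\in B$. Now apply (a) with $r=R$.

(c) Put $N=K_0+1$. This number is even, and $K+1<N+2\le8$. By the inverse function theorem, $G^{-1}$ is $C^8$ near $G(\bar x)$. For $y$ near $\bar x$ and a unit vector $e$, consider

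$$\varphi(t)=D\big(G^{-1}(G(y)+te),\,y\big)\ge0.$$

For small $|t|$, the derivatives of $\varphi$ up to order 8 are bounded uniformly in $y$ and $e$. All constants below are uniform in $y$ and $e$ as well.

Let $P$ be the Taylor polynomial of $\varphi$ of degree $N$ at $0$, and let $\|P\|$ be the sum of the absolute values of its coefficients. The term of odd order $N+1$ cancels in $\varphi(t)+\varphi(-t)$. Thus (b) and (11) give, for small $t>0$,

$$\gamma_1t^{K+1}\le\varphi(t)+\varphi(-t)\le2\|P\|+M_1t^{N+2},$$

with $\gamma_1>0$. Since $K+1<N+2$, fixing one sufficiently small $t$ yields $\|P\|\ge\gamma_2>0$.

By equivalence of norms on polynomials of degree at most $N$, we have $\max_{[0,t]}|P|\ge\gamma_3\|P\|t^N$ for $0<t\le1$, with $\gamma_3>0$. On the other hand, (12) gives $\varphi(st)\le M\varphi(t)$ for $0\le s\le1$. Therefore, for small $t>0$,

$$M\varphi(t)\ge\max_{[0,t]}\varphi\ge\gamma_2\gamma_3t^N-M_2t^{N+1}.$$

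Together with (11), this proves the desired bound when $x$ and $y$ lie within some distance $2\delta$ of $\bar x$.

Let $U$ be the ball of radius $\delta$ about $\bar x$. The remaining pairs $(x,y)\in B\times U$ satisfy $\|x-y\|\ge\delta$. For them the bound follows from (b), applied to $B\cup U$, after decreasing $\gamma$. $\square$

## 4. Existence and Uniqueness in the Critical Case

We can now determine exactly which operators allow equality in the condition of Nesterov and Scrimali.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $F$ has no rotation factor, then (1) has at most one solution for every $C$ satisfying Assumption 2. Otherwise, there is a moving set with $l=\mu/L$ for which (1) has a whole line of solutions.*

*(b) If $F$ is nondegenerate, then (1) has exactly one solution for every $C$ satisfying Assumption 2. Otherwise, there is a moving set with $l=\mu/L$ for which (1) has no solution.*

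**Proof.** Fix $\alpha=\mu/L^2$.

*Uniqueness.* By (6), any two solutions satisfy $D(x,y)=0$. By Theorem 1, their difference lies in $E_0$.

*Existence.* Let $F$ be nondegenerate. For $x\ne0$, inequality (6) gives

$$\|T(x)\|\le\|T(0)\|+\|x\|-\frac{\alpha^2D(x,0)}{4\|x\|}.$$

By Theorem 2(a), the last fraction tends to infinity with $\|x\|$. Hence there is $R$ such that $\|T(x)\|\le\|x\|$ whenever $\|x\|\ge R$. The nonexpansive map $T$ then takes the closed ball of radius $R+\|T(0)\|$ about $0$ into itself, and so it has a fixed point.

For the negative statements, take $c=\alpha F$, which is $(\mu/L)$-Lipschitz, and $C_0=a+V$, where $V$ is a closed subspace. With $S(x)=x-\alpha F(x)$, problem (1) becomes

$$S(x)\in a+V,\qquad F(x)\perp V.\tag{17}$$

*Failure of uniqueness.* Let $0\ne v\in E_0$, and put $u=(\mu I+\nu J)v$ and $z=v-\alpha u$. Then $\langle u,z\rangle=0$. Let $a$ be the zero of $F$, and let $V=\mathbb Rz$. For every real $t$, we have $F(a+tv)=tu$ and $S(a+tv)=a+tz$. Thus all points $a+tv$ satisfy (17).

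*Failure of existence.* Suppose that there are unit vectors $v_n$ with $D(v_n,0)\to0$. Put

$$u_n=F(v_n)-F(0),\qquad z_n=v_n-\alpha u_n,\qquad\tau_n=\langle F(0),z_n\rangle+\langle S(0),u_n\rangle.$$

We have $\mu\le\|u_n\|\le L$ and $1-\mu/L\le\|z_n\|\le2$. Moreover,

$$\langle u_n,z_n\rangle=d_1(v_n,0)+\alpha d_2(v_n,0)\to0.$$

Formula (9) implies

$$\operatorname{Im}\big(e^{i\theta}\Lambda(v,u)\cdot\Lambda(v',u')\big)=\nu\big(\langle u',v-\alpha u\rangle+\langle v'-\alpha u',u\rangle\big).$$

Apply (13) to the pair $(v_n,0)$, choosing $t=t_n\to\infty$ so slowly that $t_n^KD(v_n,0)\to0$. We obtain numbers $\varepsilon_n\to0$ such that

$$|\langle F(x),z_n\rangle+\langle S(x),u_n\rangle-\tau_n|\le\varepsilon_n(1+\|x\|^2),\quad\forall x\in E.\tag{18}$$

After passing to a subsequence, $(u_n,z_n)$ converges weakly to some $(u,z)$, and $\tau_n\to\tau$. There are two cases.

First, let $(u,z)\ne(0,0)$, as is always the case in finite dimensions. Then

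$$\langle F(x),z\rangle+\langle S(x),u\rangle=\tau,\quad\forall x\in E.\tag{19}$$

Since $F$ is surjective, $u\ne0$. Subtracting (19) at $0$ from (19) at $v_n$ gives $\langle u_n,z\rangle+\langle z_n,u\rangle=0$. In the limit, $\langle u,z\rangle=0$. Take $V=\mathbb Rz$ and any $a$ with $\langle a,u\rangle\ne\tau$. Then (17) contradicts (19).

Second, let $(u,z)=(0,0)$, so that $\tau=0$. Choose a further subsequence inductively so that

- $\varepsilon_n$, $|\tau_n|$ and $|\langle u_n,z_n\rangle|$ are at most $8^{-n}$;
- for $j<n$, the numbers $|\langle z_j,u_n\rangle|$, $|\langle z_n,u_j\rangle|$ and $|\langle u_j,u_n\rangle|$ are at most $8^{-n}$;
- for $j<n$, $|\langle z_j,z_n\rangle|\le8^{-n}\|z_j\|\|z_n\|$.

Let $V$ be the closed span of the $z_j$, and let $a=\sum_{j\ge1}2^{-j}u_j$. The Gram matrix of the vectors $z_j/\|z_j\|$ differs from the identity by an operator of norm less than $1/2$. Hence every element of $V$ has the form $\sum s_jz_j$ with $(s_j)\in\ell^2$.

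If $x$ satisfied (17), we would have

$$\langle F(x),z_n\rangle=0,\qquad\langle S(x),u_n\rangle=2^{-n}\|u_n\|^2+O(n8^{-n}).$$

Since $\|u_n\|\ge\mu$, this contradicts (18) for large $n$. $\square$

For smooth, well-conditioned operators, one can go strictly beyond the critical constant on bounded sets.

**Corollary 1.** *Let Assumption 1 hold with $L<2\mu$ and $\dim E<\infty$. Suppose that $F$ is $C^8$ and has no rotation factor. For every closed ball $B$, there is $l_B>\mu/L$ with the following property. If $C$ satisfies (3) with $l<l_B$, and $C(x)\subset B$ for all $x\in B$, then (1) has exactly one solution in $B$.*

**Proof.** Here $K_0=1$. By Theorem 2(c) and compactness, $D(x,y)\ge\gamma\|x-y\|^2$ on $B\times B$ for some $\gamma>0$. Put $\alpha=\mu/L^2$ and $l_B^2=\mu^2/L^2+\alpha^2\gamma/2$. By (5), $T$ is a contraction of $B$ into itself. $\square$

Remark 4 shows that the restriction $L<2\mu$ cannot be weakened.

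## 5. A Dynamical System and a Projection Algorithm

In this section, Assumptions 1 and 2 hold, $F$ is nondegenerate, and $\alpha$ is admissible. Let $x^*$ be the unique solution of (1), and let $x_0\ne x^*$. Denote by $B$ the closed ball with center $x^*$ and radius $R=\|x_0-x^*\|$. By Theorem 2, there is $\gamma>0$ such that

$$D(x,x^*)\ge\gamma\|x-x^*\|^{1+k},\quad\forall x\in B,\tag{20}$$

with $k=K$. If $F$ is $C^8$ near $x^*$, we may instead take $k=K_0$. The constant $\gamma$ depends only on $F$ and $B$, so it does not involve the gap $\mu-lL$. Define

$$\Phi(t)=\begin{cases}\left(R^{1-k}+\dfrac{k-1}4\,\alpha^2\gamma t\right)^{-1/(k-1)},&k>1,\\[2mm] R\,e^{-\alpha^2\gamma t/4},&k=1.\end{cases}$$

We first consider the projection dynamical system

$$\dot x(t)+x(t)=\mathcal P_{C(x(t))}\big(x(t)-\alpha F(x(t))\big),\qquad x(0)=x_0.\tag{21}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $F$ be nondegenerate, and let $\alpha$ be admissible. Then (21) has a unique global trajectory, and*

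$$\|x(t)-x^*\|\le\Phi(t),\qquad\|\dot x(t)\|\le2\Phi(t),\quad\forall t\ge0.$$

**Proof.** The vector field $T-I$ is $2$-Lipschitz and vanishes at $x^*$. This gives global existence and uniqueness, and reduces the second estimate to the first.

Put $e(t)=\|x(t)-x^*\|^2$. By (6),

$$\dot e=\|T(x)-x^*\|^2-\|x-x^*\|^2-\|T(x)-x\|^2\le-\frac{\alpha^2}2D(x,x^*).$$

Thus the trajectory stays in $B$. With $q=(k-1)/2$, inequality (20) gives $\dot e\le-\frac12\alpha^2\gamma e^{1+q}$. For $q=0$, we integrate directly. For $q>0$, we integrate $\frac d{dt}e^{-q}\ge\frac12q\alpha^2\gamma$, which holds as long as $e>0$. $\square$

Explicit discretization of (21) gives the relaxed projection method; see, for instance, [3].

---

**Algorithm 1** Relaxed projection algorithm

**Initialization:** Choose $x_0\in E$, an admissible step size $\alpha$ (for example, $\mu/L^2$), and parameters $h_n\in(0,1]$. Set $n=0$.

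**Step 1:** Compute $y_n=\mathcal P_{C(x_n)}(x_n-\alpha F(x_n))$.

**Step 2:** Set $x_{n+1}=(1-h_n)x_n+h_ny_n$, increase $n$ by one, and return to Step 1.

---

**Theorem 5.** *Under the hypotheses of Theorem 4, the iterates of Algorithm 1 satisfy*

$$\|x_n-x^*\|\le\Phi\Big(\sum_{j<n}h_j\Big),\qquad\|x_n-x^*\|^k\le\frac4{\alpha^2\gamma}\|x_n-y_n\|.$$

*In particular, $x_n\to x^*$ whenever $\sum h_n=\infty$.*

**Proof.** Put $e_n=\|x_n-x^*\|^2$ and $q=(k-1)/2$. Convexity of the squared norm, (6) and (20) show by induction that $x_n\in B$ and

$$e_{n+1}\le e_n-\tfrac12h_n\alpha^2\gamma e_n^{1+q}.$$

For $q=0$, the first estimate follows from $1-s\le e^{-s}$. For $q>0$ and $e_{n+1}>0$, convexity of $s\mapsto s^{-q}$ gives

$$e_{n+1}^{-q}\ge e_n^{-q}+qe_n^{-q-1}(e_n-e_{n+1})\ge e_n^{-q}+\tfrac12qh_n\alpha^2\gamma.$$

Summing proves the first estimate. If some $e_n$ vanishes, so do all later ones.

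The second estimate follows from

$$\tfrac12\alpha^2\gamma\|x_n-x^*\|^{1+k}\le\|x_n-x^*\|^2-\|y_n-x^*\|^2\le2\|x_n-x^*\|\,\|x_n-y_n\|.\qquad\square$$

For $h_n\equiv1$, the rates are as follows. They require no smoothness of $C$.

| Nondegenerate operator $F$ | Condition number | Bound on $\lVert x_n-x^*\rVert$ |
|---|---|---|
| Lipschitz only | $\kappa>1$ | $O(n^{-1/(K-1)})$ |
| $C^8$ near $x^*$ | $1<\kappa<2$ | linear convergence |
| $C^8$ near $x^*$ | $2\le\kappa<9$ | $O(n^{-1/2})$ |
| $C^8$ near $x^*$ | $\kappa\ge9$ | $O(n^{-1/4})$ |

**Remark 3.** For a VI, that is, for $l=0$, the step size $\alpha=2\mu/L^2$ is admissible. For nondegenerate operators, Theorem 5 therefore also covers the right endpoint of the classical interval $0<\alpha<2\mu/L^2$.

## 6. Optimality of the Rates

In this section, $E$ is $\mathbb C^m$ or the complex space $\ell^2$, regarded as a real Hilbert space. We write $(\cdot\mid\cdot)$ for the Hermitian product, linear in its first argument, so that $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot\mid\cdot)$. Multiplication by $i$ now acts on $E$ itself. Real and imaginary parts of vectors are taken coordinatewise.

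For $1<k\le K$, let $g(\xi)=\|\xi\|^{k-1}\xi$ be the radial stretching. Define $F_k$ by

$$x=\frac{\xi+e^{i\beta}g(\xi)}{2i\nu},\qquad F_k(x)=\bar\lambda x+\xi,\qquad\xi\in E.\tag{22}$$

The map $\xi\mapsto x$ is a bijection, because $r|1+e^{i\beta}r^{k-1}|$ increases strictly from $0$ to $\infty$.

**Lemma 4.** *The operator $F_k$ satisfies Assumption 1 and is nondegenerate. It has the form $F_k(x)=\chi(\|x\|)x$, where $\chi(r)=\lambda+O(r^{k-1})$ as $r\to0$. Moreover, $D(x,0)=O(\|x\|^{1+k})$. If $k\in\{3,5\}$, then $F_k$ is $C^\infty$.*

**Proof.** Let $\xi\ne0$ and $v\in E$, and write $(v\mid\xi)/\|\xi\|=a+ib$ with real $a,b$. Then

$$(g'(\xi)v\mid v)=\|\xi\|^{k-1}\big(\|v\|^2+(k-1)a(a-ib)\big).$$

The expression in parentheses has real part at least $ka^2+b^2\ge2\sqrt k\,|ab|$. Its imaginary part has modulus $(k-1)|ab|$. It therefore lies in $S_\beta$, since

$$\frac{k-1}{2\sqrt k}\le\frac{K-1}{2\sqrt K}=\tan\beta.$$

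Integration along a segment gives $(g(\xi)-g(\xi')\mid\xi-\xi')\in S_\beta$.

Let $x,x'$ correspond to $\xi,\xi'$, and put $v=x-x'$ and $u=F_k(x)-F_k(x')$. By (22),

$$u-\bar\lambda v=\xi-\xi',\qquad u-\lambda v=-e^{i\beta}(g(\xi)-g(\xi')).$$

Using $\lambda^2=2\mu\lambda-L^2$, we get

$$d_2(x,x')+2\lambda d_1(x,x')=-(u-\lambda v\mid u-\bar\lambda v)=e^{i\beta}(g(\xi)-g(\xi')\mid\xi-\xi')\in\Sigma.$$

Thus $d_1,d_2\ge0$, which is Assumption 1.

For $x'=0$, multiplying by $e^{-i\beta}$ and taking real parts gives $D(x,0)\cos\beta=\|\xi\|^{1+k}$. The norm $\|\xi\|$ depends only on $\|x\|$, is positive for $x\ne0$, and is at most $2\nu\|x\|$. This proves nondegeneracy and the bound on $D(x,0)$. It also gives

$$\chi(\|x\|)=\bar\lambda+\frac{2i\nu}{1+e^{i\beta}\|\xi\|^{k-1}}=\lambda+O(\|x\|^{k-1}).$$

For $k=3$ or $k=5$, the map $I+e^{i\beta}g$ is smooth. It is strongly monotone because $\Sigma$ lies in the right half-plane. Hence its inverse is smooth, and so is $F_k$. $\square$

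Already for $E=\mathbb C$, the lemma shows that the exponent $1+K$ in Theorem 2(b) cannot be lowered. The same holds for $1+K_0$ in Theorem 2(c) when $\kappa\ge2$. We now show that the corresponding rates cannot be improved by changing the method.

**Theorem 6.** *Let $E=\ell^2$, $1<k\le K$ and $F=F_k$. Let $C_0$ be the subspace of real sequences, and let $r_0>0$ be sufficiently small. Consider any deterministic method that knows $F$ and $C_0$, evaluates $c$ at $n$ adaptively chosen points, and returns a point $\hat x$. There is an affine $(\mu/L)$-Lipschitz function $c$ for which the unique solution $x^*$ of (1)–(2) satisfies $\|x^*\|\le r_0$ and*

$$\|\hat x-x^*\|\ge\frac{r_0}{\sqrt5}\,(n+1)^{-1/(k-1)}.$$

*The required smallness of $r_0$ depends only on $\mu$, $L$ and $k$.*

One evaluation of $c$ at $x$ reveals the entire set $C(x)$. The theorem therefore covers all deterministic methods that use $n$ projections onto such sets and arbitrarily many evaluations of $F$, including the method of [6].

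**Proof.** For small $r$, put

$$\psi(r)=\arg\chi(r),\qquad\rho(r)=\frac{\cos\theta\,\cos(\theta-\psi(r))}{\cos\psi(r)}.$$

By Lemma 4, $\psi(r)=\theta+O(r^{k-1})$. Hence there is $A>0$ such that $\cos\psi(r)>0$ and $\rho(r)\ge1-Ar^{k-1}$ for all small $r$. Take $r_0$ in this range with $Ar_0^{k-1}\le1/2$, and fix

$$r=r_0(n+1)^{-1/(k-1)},\qquad\psi=\psi(r),\qquad\rho=\rho(r).$$

Bernoulli's inequality gives $\rho^{n+1}\ge1/2$. Choose $\delta>0$ with $\delta^2\sum_{j=0}^{2n+1}\rho^{2j}=r^2$.

Given orthonormal vectors $e_0,\dots,e_{2n+1}\in C_0$, define two operators $Q_\pm$ on $C_0$ by

$$Q_\pm e_j=e_{j+1}\quad(0\le j\le2n,\ j\ne n),\qquad Q_\pm e_n=\pm e_{n+1}.$$

Let them vanish on the orthogonal complement of $e_0,\dots,e_{2n}$. Both have norm one, so the functions

$$c_\pm(x)=i\big(\delta\cos\psi\;e_0+\cos\theta\;Q_\pm\operatorname{Im}(e^{i\theta}x)\big)$$

are $(\mu/L)$-Lipschitz.

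The real vectors

$$y_\pm=\delta\Big(\sum_{j=0}^n\rho^je_j\ \pm\sum_{j=n+1}^{2n+1}\rho^je_j\Big)$$

have norm $r$ and satisfy $y_\pm=\delta e_0+\rho Q_\pm y_\pm$. Put $x_\pm=ie^{-i\psi}y_\pm$. Then

$$\operatorname{Im}x_\pm=\cos\psi\;y_\pm,\qquad\operatorname{Im}(e^{i\theta}x_\pm)=\cos(\theta-\psi)\,y_\pm.$$

It follows that $x_\pm-c_\pm(x_\pm)\in C_0$. Also, $F(x_\pm)=i|\chi(r)|y_\pm$ is orthogonal to $C_0$. Thus $x_\pm$ solves the QVI with $c=c_\pm$, and it is the only solution by Theorem 3.

The norm of the second sum in $y_\pm$ is $\rho^{n+1}\ge1/2$ times that of the first. Therefore,

$$\|x_+-x_-\|\ge2r/\sqrt5.\tag{23}$$

It remains to choose the vectors $e_j$ so that the method cannot distinguish the two problems. Fix a unit vector $e_0\in C_0$. When the method makes its $j$-th query $z_j$, put $v_j=\operatorname{Im}(e^{i\theta}z_j)$. Choose a unit vector $e_j\in C_0$ orthogonal to $e_0,\dots,e_{j-1}$ and $v_1,\dots,v_j$, and return

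$$i\Big(\delta\cos\psi\;e_0+\cos\theta\sum_{s=0}^{j-1}\langle v_j,e_s\rangle e_{s+1}\Big).$$

After $n$ queries, choose the remaining orthonormal vectors orthogonal to $v_1,\dots,v_n$.

Since $\langle v_j,e_s\rangle=0$ for $s\ge j$, every answer agrees with both $c_+$ and $c_-$. The method thus returns the same point for both problems. By (23), its error is at least $r/\sqrt5$ for one of them. $\square$

The same proof works in $\mathbb C^m$ whenever $m\ge3n+2$. Taking $k=K$, then $k=3$ for $\kappa\ge2$, and $k=5$ for $\kappa\ge9$, we match the three polynomial rates in the table. For $x_0=0$ and small $r_0$, Theorem 2 provides one constant $\gamma$ in (20) for all solutions with $\|x^*\|\le r_0$. The upper and lower bounds therefore hold on the same class of problems.

**Remark 4.** Corollary 1 fails for every $\kappa\ge2$. Take $E=\mathbb C$, the smooth operator $F_3$, $C_0=[-1,1]$, and

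$$c(x)=i\,l_r\operatorname{Im}(e^{i\theta}x),\qquad l_r=\frac{\cos\psi(r)}{\cos(\theta-\psi(r))}.$$

For small $r>0$, both $0$ and $ie^{-i\psi(r)}r$ solve (1), while $l_r\to\mu/L$ as $r\to0$. For all sufficiently small $r$, the ball $B$ of radius $2/(1-\mu/L)$ about $0$ satisfies $C(x)\subset B$ for $x\in B$.

## 7. Conclusions

For $0<\mu<L$ and globally defined operators, we have determined when the condition $l<\mu/L$ can be relaxed to $l\le\mu/L$. In finite dimensions, the only obstruction is an affine rotation factor. The reason is that strong monotonicity and Lipschitz continuity together force their combined slack to obey the distortion law of a planar quasiconformal map. For nondegenerate operators, this law gives existence, a Hölder error bound and convergence rates for a method with one projection per iteration. The polynomial rates are optimal among deterministic methods in unrestricted dimension.

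We have not shown that the forward–backward–forward iteration of [6] itself converges at $l=\mu/L$; Theorem 6 shows only that it cannot have a better worst-case exponent. The optimal dependence of the constants on $\kappa$, lower bounds for randomized methods, and the case of operators defined only on a convex subset also remain open.

## References

1. Noor, M.A.; Oettli, W. On general nonlinear complementarity problems and quasi-equilibria. *Le Matematiche* **1994**, *49*, 313–331.
2. Nesterov, Y.; Scrimali, L. Solving strongly monotone variational and quasi-variational inequalities. *Discret. Contin. Dyn. Syst.* **2011**, *31*, 1383–1396.
3. Mijajlović, N.; Jaćimović, M.; Noor, M.A. Gradient-type projection methods for quasi-variational inequalities. *Optim. Lett.* **2019**, *13*, 1885–1896.
4. Shehu, Y.; Gibali, A.; Sagratella, S. Inertial projection-type methods for solving quasi-variational inequalities in real Hilbert spaces. *J. Optim. Theory Appl.* **2020**, *184*, 877–894.
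5. Altangerel, L. Tseng's type methods in continuous and discrete time for quasi-variational inequalities. *arXiv* **2025**, arXiv:2505.04102.
6. Mijajlović, N.; Zajmović, A.; Jaćimović, M. A forward–backward–forward algorithm for quasi-variational inequalities in the moving set case. *Mathematics* **2025**, *13*, 1956.
7. Wachsmuth, G. Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control. *Calc. Var. Partial Differ. Equ.* **2020**, *59*, 82; arXiv:1909.02934.
8. Ryu, E.K.; Taylor, A.B.; Bergeling, C.; Giselsson, P. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM J. Optim.* **2020**, *30*, 2251–2271; arXiv:1812.00146.
9. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
10. Kovalev, L.V. Quasiconformal geometry of monotone mappings. *J. Lond. Math. Soc.* **2007**, *75*, 391–408.
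11. Astala, K.; Iwaniec, T.; Martin, G. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*; Princeton University Press: Princeton, NJ, USA, 2009.
12. Cheeger, J.; Gromoll, D. The splitting theorem for manifolds of nonnegative Ricci curvature. *J. Differ. Geom.* **1971**, *6*, 119–128.
13. Alber, Y.I.; Guerre-Delabriere, S. Principle of weakly contractive maps in Hilbert spaces. In *New Results in Operator Theory and Its Applications*; Birkhäuser: Basel, Switzerland, 1997; pp. 7–22.
14. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
15. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*; PMLR, 2022.
16. Browder, F.E. Fixed-point theorems for noncompact mappings in Hilbert space. *Proc. Natl. Acad. Sci. USA* **1965**, *53*, 1272–1276.
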